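# Intrinsic Dimensionality Forces Adversarial Vulnerability in ℓ_p Exactly When p Is Finite

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amsaleg et al. argued that in Euclidean space, a relative perturbation of about (ln k)/m turns the k-th nearest neighbor of a test point into its nearest neighbor, where m is the local intrinsic dimensionality (LID). Their theorem is asymptotic, concerns expected ranks, and has a continuity hypothesis that forces m to equal the ambient dimension. They left other distance measures open. We prove a finite-sample theorem for actual neighbors that needs no continuity, is independent of the ambient dimension, and uses LID only at the test point and at data points. It settles their question for the Minkowski distances. The rate (ln k)/m holds in ℓ_p for every 1 ≤ p < ∞. The optimal worst-case constant is exactly √2 in Euclidean space, and we determine it within a factor of 2 for every p > 2, where it has order 2^p. In ℓ_∞ the effect can vanish: a relative perturbation of 1/2 may be needed however large the LID is.**

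## I. Introduction

Small changes to an input can alter the decision of a learning system [1], and nearest-neighbor classifiers are no exception [2]. An explanation in terms of the data is attractive, since properties of the data can be measured before an attack takes place.

Amsaleg et al. [3, Theorem 3] gave such an explanation. Suppose that a test point in Euclidean space has LID $m$, and that LID is continuous there. Their theorem states that, as the sample size grows, moving a proportion $\delta>1-k^{-1/m}\approx(\ln k)/m$ of the way to a location of expected rank $k$ brings its expected rank below 1. A journal version [4] treats other changes of rank. Furon [5] found the exact distribution of the perturbation needed when a *data point* moves toward a fixed query, and appeals to continuity of LID when the query moves instead. All three works use Euclidean distance, and [3] asks whether an analogous result holds for other similarity measures.

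Moving the query is harder to analyze, because it changes every distance at once. The perturbed query may also leave the support of the data, where LID gives no direct information about it. In this paper we control the attack through the distances seen from the original query and from the data points. The result holds for a given finite sample size, with high probability, and for all neighbors simultaneously.

The table gives the resulting worst-case relative perturbation for promoting each of the $k$ nearest neighbors, as $k\to\infty$ and $\varepsilon_k\triangleq(\ln k)/m\to0$. The worst case is over distributions satisfying conditions (A) and (B) of Section III with $K=k^{1+o(1)}$.

| Distance | Worst-case relative perturbation |
|---|---|
| $\ell_p$, $1\le p<2$ | $\Theta_p(\varepsilon_k)$ |
| $\ell_2$ | $(\sqrt2+o(1))\,\varepsilon_k$ |
| $\ell_2$, moving straight at the target | $(2+o(1))\,\varepsilon_k$ |
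| $\ell_p$, $2<p<\infty$ | between $(2^{p-2}-o(1))\,\varepsilon_k$ and $(2^{p-1-1/p}+o(1))\,\varepsilon_k$ |
| $\ell_\infty$ | $1/2+o(1)$ |

Section II reviews the model and the results we cite. Section III proves the perturbation theorem, and Section IV constructs the distributions that give the lower bounds. Section V discusses consequences and remaining questions.

## II. Background

### A. Adversarial perturbation

Let $\mathcal S$ be a real normed space, and let $\mu$ be a Borel probability measure concentrated on a separable subset. The data are $n$ independent samples from $\mu$. We write $B(w,r)$ for the closed ball and $F_w(r)=\mu(B(w,r))$. The symbol $\ell_p$ covers both finitely and countably many coordinates.

Fix a test point $x$. A location $y$ *promotes* a sample point $z$ if $\|y-z\|<\|y-w\|$ for every other sample point $w$. A 1-NN classifier then assigns the label of $z$ to $y$. Define

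$$\delta^*(z)\triangleq\inf\left\{\frac{\|y-x\|}{\|z-x\|}: y\text{ promotes }z\right\}.$$

Let $\delta^{\to}(z)\ge\delta^*(z)$ be the same infimum with $y$ restricted to the segment from $x$ to $z$, as in [3]. For a given Euclidean data set, the optimal perturbation can be computed by quadratic programming [6]. Our aim is to bound it from the distribution.

### B. Intrinsic dimensionality

*Definition 1 ([7]):* Where $F$ is positive and continuously differentiable, its LID is $\mathrm{ID}_F(r)\triangleq rF'(r)/F(r)$. We put $\mathrm{ID}^*_F\triangleq\lim_{r\to0^+}\mathrm{ID}_F(r)$ when this limit exists.

Integration gives

$$\frac{F(r')}{F(r)}=\exp\int_r^{r'}\frac{\mathrm{ID}_F(t)}{t}\,dt. \tag{1}$$

The hypothesis of [3] requires $\mathrm{ID}^*_{F_w}$ to exist at *every* location $w$ near $x$, and to be continuous at $x$. In $\mathbb R^d$ this forces $\mathrm{ID}^*_{F_x}=d$. Indeed, by differentiation of measures, Lebesgue-almost every $w$ has $F_w(r)=O(r^d)$, and hence LID at least $d$. Also, $\mu$-almost every $w$ has $\liminf_{r\to0}F_w(r)/r^d>0$, and hence LID at most $d$. Every neighborhood of $x$ contains points of both kinds.

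The conclusion of [3] can also fail at exceptional points. Take density $1/4$ on $[-1,0]$ and $3/4$ on $(0,1]$, with $x=0$ and $k\ge2$. The hypothesis holds with $m=1$, yet a target on the right needs $\delta>1-2/(3k)$. We do not use that theorem.

### C. Cited results

1. (Clarkson [8].) In $\ell_p$ with $2\le p<\infty$, $\|\frac{z+u}2\|^p+\|\frac{z-u}2\|^p\le\frac12(\|z\|^p+\|u\|^p)$.
2. (Ball, Carlen and Lieb [9].) In $\ell_p$ with $1<p\le2$, $\|a+b\|^2+\|a-b\|^2\ge2\|a\|^2+2(p-1)\|b\|^2$. Thus $t\mapsto\|u+t(z-u)\|^2-(p-1)t^2\|z-u\|^2$ is convex.
3. (Schoenberg [10].) For $0<q\le2$, the kernel $|a|^q+|b|^q-|a-b|^q$ on $\mathbb R$ is positive semidefinite. Hence $\mathbb E|U-U'|^q\le2\,\mathbb E|U|^q$ for i.i.d. real $U,U'$. Also, for $m\ge1$ the metric $|t-t'|^{1/m}$ on $\mathbb R$ embeds isometrically in $\ell_2$.
4. (von Bahr and Esseen [11].) For $1\le q\le2$, independent centered real variables satisfy $\mathbb E|\sum U_l|^q\le2\sum\mathbb E|U_l|^q$.
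5. (Density theorem [12, Section 3.4].) Suppose that $\limsup_{r\to0}F_w(2r)/F_w(r)<\infty$ for $\mu$-almost every $w$. Then for every Borel set $G$, $\mu$-almost every $x\in G$ satisfies $\mu(B(x,r)\setminus G)=o(F_x(r))$ as $r\to0$.

## III. Neighborhood perturbation theorem

Fix a radius $v>0$, and call the sample points in $B(x,v)$ the *neighbors* of $x$. Let $m>0$, $K\ge1$ and $0<\eta<1/6$, and put

$$\Lambda\triangleq K/\eta,\qquad\varepsilon\triangleq(\ln\Lambda)/m.$$

We use two conditions.

**(A)** There is a Borel set $E\subseteq B(x,v)$ with $n\mu(B(x,v)\setminus E)\le\eta$ such that

$$nF_w(r)\le K(r/v)^m\qquad\text{for all }w\in E\cup\{x\}\text{ and }v/2\le r\le v.$$

**(B)** $nF_x(r)\le K(r/v)^{2m}$ for $v\le r\le2v$.

By (1), the inequality in (A) holds if $\mathrm{ID}_{F_w}\ge m$ on $[v/2,v]$ and $B(w,v)$ has expected population at most $K$. Condition (B) then holds if $\mathrm{ID}_{F_x}\le2m$ on $[v,2v]$. It is needed only for the sharp constants. Section III-C shows that both conditions hold almost everywhere, for large $n$, as soon as LID exists.

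If the inequality in (A) were available at $y=x+\delta(z-x)$ with radius $(1-\delta)v$, it would bound the expected rank of $z$ by $K(1-\delta)^m$. This is the threshold of [3]. We assume nothing at $y$.

In Sections III-A and III-B, we translate and rescale so that $x=0$ and $v=1$.

### A. Perturbation and distribution

The first lemma shows that neighbors are far from the test point and from each other.

*Lemma 1:* Assume (A) and $\varepsilon\le1/3$. With probability at least $1-4\eta$:

1. all neighbors lie in $E$, and there are at most $\Lambda$ of them;
2. every sample point has norm greater than $e^{-\varepsilon}$;
3. any two neighbors are more than $e^{-2\varepsilon}$ apart.

*Proof:* Each assertion in the first item fails with probability at most $\eta$, by Markov's inequality. Since $e^{-2\varepsilon}\ge1/2$, condition (A) applies to the other two. The expected number of points violating the second is at most $Ke^{-m\varepsilon}=\eta$. The expected number of ordered pairs within distance $e^{-2\varepsilon}$, with first member in $E$, is at most $K\cdot Ke^{-2m\varepsilon}=\eta^2$. □

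Pairwise separation suffices for a straight attack when $1<p<\infty$. For the other attacks, we show that a few sample points cannot locate another one even coarsely. Say that a Borel set has *spread* at most $s$ if $\mathbb E\|Z-Z'\|\le s$ whenever $Z,Z'$ are i.i.d. with values in that set. The union bound in the next proof is of the kind used for sample compression [13].

*Lemma 2:* For every integer $L\ge1$, real $a\ge1$ and $s\in[1/4,1)$, there is $\varepsilon_0>0$ with the following property. Let $\mathcal S$ be separable, assume (A) with $\varepsilon\le\varepsilon_0$, and let $D$ be a ball. To each $(w_1,\dots,w_L)\in D^L$ assign, in a jointly Borel way, a set $C(w_1,\dots,w_L)$ covered by at most $s^{-m/4}$ sets of spread at most $s$. Then the probability that both of the following occur is at most $\eta$:

1. $D$ contains at most $\Lambda^a$ sample points;
2. some sample point $z\in E$ lies in $C(w_1,\dots,w_L)$, where the $w_l\in D$ are sample points other than $z$, with repetitions allowed.

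*Proof:* Let $C'$ have spread at most $s$, and suppose that $M=\mu(C'\cap E)>0$. Draw $Z,Z'$ independently from $\mu$ conditioned on $C'\cap E$. Markov's inequality and (A) give

$$1-\sqrt s\le\Pr\left(\|Z-Z'\|\le\sqrt s\right)\le\frac{Ks^{m/2}}{nM}.$$

Summing the resulting bound on $nM$ over the cover,

$$n\mu\big(E\cap C(w_1,\dots,w_L)\big)\le\frac{Ks^{m/4}}{1-\sqrt s}.$$

For each possible index of $z$, condition on the other $n-1$ points. If at most $\Lambda^a$ of them lie in $D$, they form at most $\Lambda^{aL}$ tuples. Summing over tuples and indices bounds the required probability by

$$\frac{\Lambda^{aL}Ks^{m/4}}{1-\sqrt s}=\frac{\eta}{1-\sqrt s}\,\Lambda^{aL+1-\ln(1/s)/(4\varepsilon)}.$$

Since $\Lambda>6$, this is at most $\eta$ once $\varepsilon$ is small in terms of $L$, $a$ and $s$. □

### B. Finite-sample effects of perturbation

*Theorem 3:* Assume (A) and $\varepsilon\le1/3$. Each of the following holds with probability at least $1-6\eta$, simultaneously for all neighbors $z$.

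1. In every normed space, $\delta^\to(z)\le\frac12+\varepsilon$.
2. In $\ell_p$ with $1<p\le2$, $\delta^\to(z)\le2\varepsilon e^{4\varepsilon}/(p-1)$.
3. In $\ell_p$ with $2\le p<\infty$, $\delta^\to(z)\le3\varepsilon+\frac1p\ln(1+p^22^{p-1}\varepsilon)$.
4. In $\ell_1$, $\delta^*(z)\le C_1\varepsilon$ for an absolute constant $C_1$.
5. In $\ell_p$ with $2\le p<\infty$, let $\kappa>\kappa_p\triangleq2^{p-1-1/p}$. If (B) holds and $\varepsilon\le\varepsilon_0(p,\kappa)$, then $\delta^*(z)\le\kappa\varepsilon$.

The positive constants $C_1$ and $\varepsilon_0(p,\kappa)$ do not depend on $n$, $\mu$, $K$, $\eta$ or the ambient dimension. Note that $\kappa_2=\sqrt2$.

*Proof:* We work on the event of Lemma 1. On this event, $y=z$ promotes $z$, so $\delta^\to(z)\le1$.

**Parts 1–3.** Suppose that $y=\delta z$, with $0<\delta<1$, fails to promote $z$. Then another sample point $w$ satisfies $\|w-\delta z\|\le(1-\delta)\|z\|$. Thus

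$$w=\delta z+(1-\delta)u\quad\text{for some }u\text{ with }\|u\|\le1.$$

In particular $w$ is a neighbor, and

$$\|z-u\|=\frac{\|z-w\|}{1-\delta}>\frac{e^{-2\varepsilon}}{1-\delta}. \tag{2}$$

Since $\|z-u\|\le2$, we get $\delta<\frac12+\varepsilon$. This proves part 1.

For $1<p\le2$, the Ball–Carlen–Lieb inequality and (2) yield

$$1-2\varepsilon<\|w\|^2\le1-(p-1)\delta(1-\delta)\|z-u\|^2\le1-(p-1)\delta e^{-4\varepsilon}.$$

This proves part 2.

For $p\ge2$, the function

$$\Gamma(t)=t\|z\|^p+(1-t)\|u\|^p-\|tz+(1-t)u\|^p$$

is concave and vanishes at 0. Clarkson's inequality gives $\Gamma(1/2)\ge2^{-p}\|z-u\|^p$. If $\delta\le1/2$, it follows from (2) that

$$p\varepsilon>1-\|w\|^p\ge\Gamma(\delta)\ge2\delta\,\Gamma(1/2)\ge2^{1-p}\delta\,e^{p(\delta-2\varepsilon)}.$$

Take $\delta=2\varepsilon+c/p$, where $c=\ln(1+p^22^{p-1}\varepsilon)$. As $ce^c\ge e^c-1$, the right side is at least $p\varepsilon$. So this $\delta$ succeeds if it is at most $1/2$. Otherwise, part 1 already implies part 3.

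**Part 4.** The $\ell_1$ norm is not strictly convex, so we replace the straight attack by a random sparse one. Since $\delta^*(z)\le1$, we may assume that $\varepsilon$ is below an absolute constant.

Put $\tau=50/m$. For $w\in B(0,1)$, let $H(w)=\{i:|w_i|>\tau\}$, so that $|H(w)|\le m/50$. Given $z$, put

$$b_i=(w_i\operatorname{sgn}z_i)_+,\qquad g_i=(|z_i|-b_i)_+.$$

Here $g_i$ is the distance from $z_i$ to the interval with endpoints $0$ and $w_i$. Define

$$C(w)=\Big\{z\in B(0,1):\sum_{i\notin H(w)}g_i\le\tfrac1{16}\Big\}.$$

By volume comparison, the unit ball in the coordinates $H(w)$ is covered by at most $33^{m/50}\le(4/3)^{m/4}$ balls of radius $1/16$. Split $C(w)$ accordingly.

Within one part, the coordinates in $H(w)$ contribute at most $1/8$ to the spread. Project each remaining coordinate onto its interval, which moves each point by at most $1/16$ in total. Two i.i.d. variables in an interval of length $|w_i|$ have mean distance at most $|w_i|/2$. Each part therefore has spread at most $\frac18+\frac18+\frac12=\frac34$.

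Apply Lemma 2 with $L=a=1$, $s=3/4$ and $D=B(0,1)$. Outside a further event of probability $\eta$, all distinct neighbors $z,w$ satisfy

$$\sum_{i\notin H(w)}g_i>\tfrac1{16}. \tag{3}$$

Fix such a sample and a neighbor $z$. We build $y$ by randomized rounding, in the spirit of [14]. Cut each nonzero coordinate $z_i$ into $\lceil|z_i|/(4\tau)\rceil$ equal pieces. Every piece has size at most $4\tau$, and has size at least $2\tau$ if its coordinate has several pieces. Keep each piece independently with probability $\theta=102400\,\varepsilon$, and let $y$ be the sum of the pieces kept.

Each $y_i$ lies between $0$ and $z_i$. Hence

$$\|z-y\|=\|z\|-\|y\|,\qquad\|w-y\|=\|w\|-\|y\|+2\sum_i(|y_i|-b_i)_+. \tag{4}$$

Sample points outside $B(0,1)$ thus remain farther from $y$ than $z$ is.

For a neighbor $w\ne z$, give a piece of size $c$ in coordinate $i$ the weight $(c-b_i)_+\le4\tau$. Let $W$ be the total weight kept. The map $c\mapsto(c-b_i)_+$ is superadditive, so the sum in (4) is at least $W$.

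For $i\notin H(w)$ we have $b_i\le\tau$, so the pieces of coordinate $i$ have total weight at least $g_i/2$. By (3), $\mathbb EW\ge\theta/32$. The Chernoff bound gives

$$\Pr(W\le\theta/64)\le\exp\left(-\frac{\theta/32}{8\cdot4\tau}\right)=\Lambda^{-2}.$$

There are at most $\Lambda$ neighbors, and $\Pr(\|y\|>2\theta\|z\|)\le1/2$. So some outcome has $\|y\|\le2\theta\|z\|$ and $W>\theta/64>\varepsilon$ for every neighbor $w\neq z$. Since $\|w\|-\|z\|>-\varepsilon$, equation (4) shows that this $y$ promotes $z$.

**Part 5.** Let $q=p/(p-1)$, and define $J:\ell_p\to\ell_q$ by $(Jz)_i=|z_i|^{p-1}\operatorname{sgn}z_i$. Then $pJ$ is the gradient of $\|\cdot\|^p$, and $\|Jz\|_q=\|z\|^{p-1}$. Choose constants and an integer $L$, depending only on $p$ and $\kappa$, such that

$$\kappa_p<\kappa'<\kappa,\qquad1/\kappa'<\gamma_1<\gamma_2<1/\kappa_p,\qquad8L^{-1/p}\le\gamma_2-\gamma_1.$$

Put $t=\kappa'\varepsilon$ and $D=B(0,e^{2t})$. For small $\varepsilon$, we have $e^{2t}\le2$ and $\|Jw\|_q\le2$ on $D$. By (B), $n\mu(D)\le K\Lambda^{4\kappa'}$. Thus $D$ contains at most $\Lambda^{1+4\kappa'}$ sample points, except with probability $\eta$.

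We first bound the spread of $\{z:\|Jz-\varphi\|_q\le\gamma_2\}$ for an arbitrary $\varphi\in\ell_q$. Real numbers $a,b$ satisfy

$$|a-b|^{p-1}\le2^{p-2}|Ja-Jb|.$$

This follows from superadditivity of $c\mapsto c^{p-1}$ when their signs agree, and from its convexity when they differ. Raise this inequality to the power $q$, and apply Schoenberg's inequality to each coordinate of $JZ-\varphi$. For i.i.d. $Z,Z'$ in the set, we obtain

$$\mathbb E\|Z-Z'\|^p\le2^{p-q}\,\mathbb E\|JZ-JZ'\|_q^q\le2^{p-q+1}\gamma_2^q=(\kappa_p\gamma_2)^q.$$

The spread is therefore at most $s=\max\{1/4,(\kappa_p\gamma_2)^{q/p}\}<1$. Apply Lemma 2, with $a=1+4\kappa'$, to

$$C(w_1,\dots,w_L)=\Big\{z:\Big\|Jz-\frac1L\sum_lJw_l\Big\|_q\le\gamma_2\Big\}.$$

Outside a further event of probability $\eta$, no neighbor lies in such a set formed from other sample points in $D$.

Fix a neighbor $z$, and let $\varphi$ be any convex combination of the vectors $Jw$, over the other sample points $w\in D$. Following Maurey's empirical method [15], draw $L$ of these vectors independently according to the weights of the combination. The von Bahr–Esseen inequality, applied coordinatewise, shows that some realization has average within

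$$L^{-1}(2L\cdot4^q)^{1/q}\le8L^{-1/p}$$

of $\varphi$. Consequently $\|Jz-\varphi\|_q>\gamma_1$.

By Hahn–Banach separation, there is a unit vector $h\in\ell_p$ with $\langle Jz-Jw,h\rangle\ge\gamma_1$ for all these $w$. (If there are none, take any unit vector.) Put $y=th$. Convexity and Taylor's theorem give

$$\begin{aligned}\|w-y\|^p&\ge\|w\|^p-pt\langle Jw,h\rangle,\\ \|z-y\|^p&\le\|z\|^p-pt\langle Jz,h\rangle+p^22^pt^2.\end{aligned}$$

For the second line, Hölder's inequality bounds the second derivative along the segment by $p(p-1)2^{p-2}$. Since $\|w\|^p-\|z\|^p>-p\varepsilon$,

$$\|w-y\|^p-\|z-y\|^p>p\varepsilon(\kappa'\gamma_1-1)-p^22^p\kappa'^2\varepsilon^2.$$

This is positive for small $\varepsilon$. A sample point outside $D$ is at distance greater than $e^{2t}-t\ge1+t\ge\|z-y\|$ from $y$. Hence $y$ promotes $z$, and $\delta^*(z)\le\kappa'\varepsilon e^\varepsilon\le\kappa\varepsilon$ for small $\varepsilon$. □

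### C. Asymptotic effects of perturbation

For large samples, the existence of LID is the only assumption needed.

*Corollary 4:* Suppose that $\mathrm{ID}^*_{F_w}$ exists in $(0,\infty)$ for $\mu$-almost every $w$. Then the following holds for $\mu$-almost every $x$, with $m=\mathrm{ID}^*_{F_x}$. For every integer $k\ge1$, every $\eta$, and all sufficiently large $n$, conditions (A) and (B) hold with $K=3k$ and with $v$ chosen so that $nF_x(v)=2k$.

Consequently, each bound of Theorem 3, within its stated range of $\varepsilon=\ln(3k/\eta)/m$, holds for all $k$ nearest neighbors of $x$ with probability at least $1-6\eta-e^{-k/4}$.

*Proof:* For positive rationals $m'$ and $\rho$, let $G(m',\rho)$ be the set of $w$ in the support of $\mu$ such that

$$F_w(r)\le(r/r')^{m'}F_w(r')\qquad\text{whenever }0<r<r'<\rho.$$

This set is Borel, since by right-continuity it suffices to check rational radii. By (1), the density theorem applies. Almost every $x$ is therefore a density point of each of these countably many sets that contains it.

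Fix such an $x$. Choose $R>1$ with $(1+1/R)^m<1.1$, and then a positive rational $m'<m$ with $(2R)^{m-m'}<1.1$. By (1), $x\in G=G(m',\rho)$ for some $\rho$. As $n\to\infty$ we have $v\to0$. Thus $E=G\cap B(x,v)$ satisfies $n\mu(B(x,v)\setminus E)\to0$.

For $w\in E$ we have $B(w,Rv)\subseteq B(x,(R+1)v)$. Uniformly in $w\in E$ and $v/2\le r\le v$, it follows that

$$\begin{aligned}nF_w(r)&\le\left(\frac r{Rv}\right)^{m'}nF_x((R+1)v)\\&\le(1+o(1))\,2k\,(2R)^{m-m'}(1+1/R)^m(r/v)^m.\end{aligned}$$

For large $n$ this is at most $3k(r/v)^m$. Since $x\in E$, this proves (A). Condition (B) follows from (1), as $\mathrm{ID}_{F_x}\le2m$ near 0. Finally, by the Chernoff bound, $B(x,v)$ contains at least $k$ sample points except with probability $e^{-k/4}$. □

## IV. Validation by extremal distributions

We now test the bounds against explicit distributions. Limits in this section are taken as $k\to\infty$ and $\varepsilon_k=(\ln k)/m\to0$, uniformly over $n\ge2k$. The examples have $K=k^{1+o(1)}$. With $\eta=1/\ln k$, the parameter of Theorem 3 is therefore $\varepsilon=(1+o(1))\varepsilon_k$.

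In any norm, the triangle inequality shows that the $k$-th neighbor has $\delta^*\ge\frac12(1-r_1/r_k)$, where $r_j$ is the $j$-th neighbor distance. At the center of a uniform $m$-dimensional cube, with $n$ large, this is $(\frac12-o(1))\varepsilon_k$ with probability tending to 1. The rate in Theorem 3 is thus optimal for every finite $p$. It remains to examine the constants and the case $p=\infty$.

### A. Euclidean and maximum distances

For $m\ge1$, let $\Phi:[0,1]\to\mathcal S$ satisfy

$$\|\Phi(t)-\Phi(t')\|=|t-t'|^{1/m},$$

and let $\mu$ be the image of the uniform distribution. At $w=\Phi(t)$ we have $F_w(r)\le2r^m$, with equality when $r^m\le\min\{t,1-t\}$. The LID equals $m$ at every point of the support. Conditions (A) and (B) hold at every such point, with $v=(k/n)^{1/m}$ and $K=2k$.

*Theorem 5:*

1. There is such a curve in $\ell_\infty$ for which, for every $n$ and every test point on the curve, almost surely all but at most two sample points have $\delta^*(z)\ge1/2$.
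2. There is such a curve in $\ell_2$. For $x=\Phi(t_0)$ with $k/n\le t_0\le1-k/n$, the $k$-th nearest neighbor $z$ satisfies, with probability tending to 1,
$$\delta^*(z)\ge(\sqrt2-o(1))\,\varepsilon_k\qquad\text{and}\qquad\delta^\to(z)\ge(2-o(1))\,\varepsilon_k.$$

*Proof:* For part 1 we use a one-sided variant of the Fréchet embedding:

$$\Phi(t)=\big((t-a)_+^{1/m}\big)_{a\in\mathbb Q\cap[0,1]}.$$

Subadditivity bounds each coordinate difference by $|t-t'|^{1/m}$. Letting $a\to\min\{t,t'\}$ shows that the supremum equals this value.

Let $x=\Phi(t_0)$. Exclude the sample parameter closest to $t_0$ on each side. For any other sample point $z$, there is a sample point $w$ whose parameter lies between those of $x$ and $z$. Every coordinate of $\Phi$ is nondecreasing, so each $w_a$ lies between $x_a$ and $z_a$. Hence, for every $y\in\ell_\infty$,

$$\|y-w\|\le\max\{\|y-x\|,\|y-z\|\}.$$

If $\|y-x\|\le\frac12\|z-x\|$, the right side equals $\|y-z\|$. So $y$ does not promote $z$.

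For part 2, the curve exists by Schoenberg's theorem. Normalize to $x=0$ and $v=1$. Fix $j$, and let $w_1,\dots,w_j$ be the $j$ nearest neighbors. With probability tending to 1:

- the parameter of $z$ is at distance between $k/(4n)$ and $k/n$ from $t_0$;
- the parameters of the $w_l$ are within $(\ln k)/n$ of $t_0$;
- the parameters of the $w_l$ are pairwise at least $1/(kn)$ apart.

The first two assertions follow from binomial tail bounds. For the third, the expected number of such close pairs within $(\ln k)/n$ of $t_0$ is at most $4(\ln k)/k$.

On this event, all distances among $0,z,w_1,\dots,w_j$ that do not join $0$ to a $w_l$ are $1+o(1)$. So are the norms $\|w_l\|$, after excluding the event, of probability at most $2/k$, that a parameter falls within $1/(kn)$ of $t_0$. Moreover,

$$\|z\|^2-\|w_l\|^2\ge4^{-2/m}-((\ln k)/k)^{2/m}=(2-o(1))\,\varepsilon_k.$$

A promoting location $y$ satisfies $2\langle y,z-w_l\rangle>\|z\|^2-\|w_l\|^2$. Averaging over $l$, with $\bar w=\frac1j\sum_lw_l$, gives $\|y\|\,\|z-\bar w\|\ge(1-o(1))\varepsilon_k$. On the other hand,

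$$\|z-\bar w\|^2=\frac1j\sum_l\|z-w_l\|^2-\frac1{2j^2}\sum_{l,l'}\|w_l-w_{l'}\|^2=\frac{j+1}{2j}+o(1).$$

Since $j$ is arbitrary, the first bound follows. For the second, take $y=\delta z$ and use

$$2\langle z,z-w_1\rangle=\|z\|^2+\|z-w_1\|^2-\|w_1\|^2=1+o(1).\qquad\square$$

Part 1 does not depend on having infinitely many coordinates. Keeping only $a\in\{0,1/d,\dots,1\}$ preserves monotonicity and gives $F_w(r)\le2(r^m+1/d)$. For $d\ge2^mn/k$, conditions (A) and (B) then hold with $K=4k$.

### B. Intermediate Minkowski distances

*Theorem 6:* For $2\le p<\infty$ and large $k$, there is a distribution on a finite-dimensional $\ell_p$ space with the following properties at every point $x$ of its support. Conditions (A) and (B) hold with $2k\le nF_x(v)=K\le2k\lceil\ln k\rceil$. With probability $1-o(1)$, the $k$-th nearest neighbor $z$, with ties broken by sample index, satisfies

$$\delta^*(z)\ge\left(\tfrac14-o(1)\right)\left((1+p2^p\varepsilon_k)^{1/p}-1\right).$$

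Both $o(1)$ terms are uniform in $p$. For fixed $p$, the bound is $(2^{p-2}-o(1))\,\varepsilon_k$.

*Proof:* Put $T=\lceil\ln k\rceil$, $h_0=\lceil m\rceil$ and $\lambda=T^{p/m}$. Choose an integer $h_1\ge h_0$ such that $b=nT^{h_0-h_1}$ lies in $[T^2,T^3)$. Take the uniform distribution on the leaves of the complete $T$-ary tree of height $h_1$, with leaves at height 0.

The *block* of a leaf is its ancestor at height $h_0$. Its *class*, in $\{1,\dots,T\}$, records which child of the block it descends from. We embed the leaves using two sets of coordinates.

*Upper coordinates.* Each node at height $h$, with $h_0\le h<h_1$, has one coordinate. It equals $\big((\lambda^{h+1-h_0}-\lambda^{h-h_0})/2\big)^{1/p}$ on the leaves below that node, and 0 on the others.

*Lower coordinates.* Choose $f\in(0,1/2]$ with $f(1-f)=2^{-p}$. Give all nodes independent signs, each negative with probability $f$. Independently draw a height $H\in\{0,\dots,h_0-1\}$ with $\Pr(H<h)=\lambda^{h-h_0}$ for $1\le h\le h_0$. Let $S_u$ be the sign of the ancestor of leaf $u$ at height $H$.

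This defines a finite probability space $\Omega$. Each class has its own group of coordinates, indexed by $\Omega$. Leaf $u$ takes the values $(\Pr(\omega)/2)^{1/p}S_u(\omega)$ in the group of its class, and 0 in the other groups.

Consider distinct leaves $u,u'$ whose lowest common ancestor has height $h$. Then

$$\Pr(S_u\ne S_{u'})=2^{1-p}\min\{1,\lambda^{h-h_0}\}. \tag{5}$$

The upper coordinates contribute $(\lambda^{h-h_0}-1)_+$ to $\|u-u'\|^p$. If the classes agree, the lower coordinates contribute $\min\{1,\lambda^{h-h_0}\}$, by (5). If the classes differ, then $h\ge h_0$ and the lower coordinates contribute 1. In every case,

$$\|u-u'\|=T^{(h-h_0)/m}.$$

It follows that $nF_u(r)\le br^m$ for all $r\ge1/2$, with equality at the attained positive distances. Let $v$ be the least attained distance with $bv^m\ge2k$. Then (A) and (B) hold with $K=bv^m\le2Tk$.

Put $R=\|z-x\|$. Binomial tail bounds give $k/2\le bR^m\le K$ with probability $1-o(1)$. In that case $\ln R=(1+o(1))\varepsilon_k$, and $z$ lies outside the block of $x$.

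Given all distances from $x$, the class of a sample point outside that block is uniform. So $z$ and $x$ have different classes with probability $1-o(1)$. Also, the block of $x$ contains a sample point of every class, except with probability at most $Te^{-b/T}\le Te^{-T}$. Let $w$ be one with the class of $z$.

Let $I$ be the set of coordinates in which $z$ and $w$ differ. The points $w$ and $x$ agree in all upper coordinates, and $x$ vanishes in the lower group shared by $z$ and $w$. By (5),

$$\|(w-x)_I\|^p=2^{-p},\qquad\|(z-x)_I\|^p=R^p-1+2^{-p}.$$

If $y$ promotes $z$, then $\|(y-z)_I\|<\|(y-w)_I\|$. The triangle inequality gives $2\|y-x\|>\|(z-x)_I\|-\|(w-x)_I\|$. Therefore

$$\delta^*(z)\ge\frac{(1+2^p(R^p-1))^{1/p}-1}{4R}.$$

The theorem follows from $R\to1$, the inequality $R^p-1\ge p\ln R\ge(1-o(1))p\varepsilon_k$, and the concavity of $c\mapsto(1+c)^{1/p}-1$. □

Theorem 6 and part 3 of Theorem 3 also locate the transition when $p\ge2$ grows with $m$. For $c\in\{1,2\}$ and $p\to\infty$,

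$$\frac1p\ln(1+p^c2^p\varepsilon_k)=\left(\ln2-\frac{\ln(1/\varepsilon_k)}p\right)_++o(1).$$

Hence the worst-case perturbation tends to zero if and only if $p\le(1+o(1))\log_2(m/\ln k)$.

## V. Conclusion

High LID at the test point and at nearby data points makes nearest-neighbor classification vulnerable under every fixed finite Minkowski exponent. This requires no manifold structure, no continuity of LID, and no limit in the sample size. In Euclidean space, the price of this generality is a leading constant of $\sqrt2$ in place of the constant 1 of [3], and Theorem 5 shows that this price cannot be reduced.

The two distributions of Theorem 5 are isometric, so no statistic of the distances among test and sample points can tell them apart. Yet the required perturbation tends to zero for one and stays at $1/2$ for the other. An explanation of vulnerability for general similarity measures must therefore involve the geometry of the surrounding space as well as the intrinsic dimensionality.

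We have not determined the exact constant for finite $p\ne2$, and have not optimized $C_1$. The extension to deep networks conjectured in [3] is not addressed by these results.
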